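# Sample complexity and sharp detection boundaries for partial conditional mean independence in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many observations are needed to detect a given departure from partial conditional mean independence. Tests must hold their level for every covariate distribution, given a Hölder bound on the null regression function and a bound on the conditional variance. Two covariate points are said to conflict if their true regression values violate the Hölder bound. Against every alternative and at every sample size, the power of a valid test is at most its level plus the probability that the sample contains a conflict. The resulting bound on the sample size is attained for all alternatives, up to arbitrarily small changes in its exponent and in the Hölder constant, if and only if the average small ball probability of the control variable decays faster than every power. In that case a single matched-pair test is nearly optimal for smooth local alternatives under compactly supported designs with overlap. For a Gaussian control variable with polynomially decaying eigenvalues, again with overlap, we find the detection boundary for such alternatives, including its constant. The same test attains it.

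**Keywords:** partial conditional mean independence; functional data; sample complexity; detection boundary; small ball probability

## 1. Introduction

Let $X$, $Y$ and $Z$ take values in nonzero separable real Hilbert spaces $\mathcal X$, $\mathcal Y$ and $\mathcal Z$. The predictor $X$ is redundant in a regression that already contains $Z$ when

$$H_0:\ \mathbb E(Y\mid X,Z)=\mathbb E(Y\mid Z)\quad\text{almost surely}. \tag{1.1}$$

We ask which alternatives to (1.1) can be detected from $n$ observations when $Z$ is a curve, and by which test.

Bian and Zhang [1] introduced the partial martingale difference-angle divergence (pMDAD), which vanishes exactly under (1.1). They estimated it consistently under a Hölder condition on $\mathbb E(Y\mid Z)$ and small ball conditions on $Z$, with no condition on $X$. They did not establish the level of their permutation test. In scenarios (iv) and (v) of their Example 1, $X$ enters only as a factor multiplying centered noise. If that noise is independent of the covariates, then (1.1) is true there, yet the reported rejection rates lie between 0.59 and 1. It thus remains to find out what a valid test can achieve under a Hölder condition.

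Other tests of (1.1) are given in [2–5]. On the side of impossibility, [6] showed that a valid test of conditional independence has no power without restrictions on the null, and [7] obtained a similar result for Gaussian functional data. [8] bounded the power against a given alternative through the chance of ties in $Z$, with no smoothness assumption; this is the closest predecessor of our Theorem 1. Under smoothness, [9, 10] found minimax rates for related Euclidean problems, and [11] constructed optimal matching procedures that are valid conditionally on the design. With functional covariates, regression itself typically has logarithmic rates [12, 13]. These results do not give the best power against an individual alternative when $Z$ is functional and its law is unknown.

We bound that power by the probability of one simple event (Theorem 1), and identify the laws of $Z$ for which the bound determines the sample complexity (Theorem 2). For smooth local alternatives and two broad classes of designs, we then show that one test does essentially as well as the best test tailored to the alternative (Theorems 4 and 5).

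Several ingredients are borrowed. The weight-shifting step in Lemma A.1 is a randomized form of the argument of [14, 15], and is the process studied in [16]. Resampling from a large sample is used as in [8, 17]. Violating pairs are a standard notion in property testing [18, 19]. Close pairs and explicit allowances for matching bias appear in [20, 11].

Section 2 contains the power bound and its converse. Section 3 constructs the test and states its optimality, and Section 4 describes its computation. Examples and conclusions follow in Sections 5 and 6. The proofs are in the Appendix.

## 2. Conflicting pairs and the power of valid tests

Write $W=(X,Z)$ and $w=(x,z)$. The law $\mu$ of $W$ is the *design*, and $f(w)=\mathbb E(Y\mid W=w)$. Primes on random elements denote independent copies. Fix $L,\sigma>0$, $0<b\le1$ and $0<\alpha<\beta<1$.

Let $\mathcal P$ be the set of laws with $\mathbb E\|Y\|<\infty$ and $\mathbb E\{\|Y-f(W)\|^2\mid W\}\le\sigma^2$. The null class $\mathcal N\subset\mathcal P$ consists of the laws for which $f(W)=m(Z)$ almost surely, for some $m:\mathcal Z\to\mathcal Y$ with

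$$\|m(z)-m(z')\|\le L\|z-z'\|^b\qquad\text{for all }z,z'. \tag{2.1}$$

This is the Hölder condition (A1) of [1], with its constants specified. A possibly randomized test $\phi$ based on $n$ i.i.d. observations is *valid* if $\mathbb E_Q\phi\le\alpha$ for all $Q\in\mathcal N$. The *sample complexity* $N^*(P)$ of $P\in\mathcal P$ is the least $n$ for which some valid test has $\mathbb E_P\phi\ge\beta$. That test may depend on $P$.

**Definition 1.** *(Conflict). For $L'>0$, the points $w,w'$ form an $L'$-conflict under $P$ if*

$$\|f(w)-f(w')\|>L'\|z-z'\|^b.$$

*Let $q_n(P,L')$ be the probability that $W_1,\dots,W_n$ contain an $L'$-conflict, and put*

$$N_c(P,L')=\inf\{n:\ q_n(P,L')\ge\beta-\alpha\}.$$

**Theorem 1.** *For every $P\in\mathcal P$, every $n$ and every valid test $\phi$,*

$$\mathbb E_P\phi\le\alpha+q_n(P,L). \tag{2.2}$$

*It suffices that $\phi$ has level $\alpha$ on one of the following subsets of $\mathcal N$:*

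*(i) the laws with a finitely supported design and the same conditional law of $Y$ given $W$ as $P$;*

*(ii) the laws whose design has a bounded density with respect to $\mu$, provided that the conditional variance under $P$ is at most some $\sigma_0^2<\sigma^2$.*

**Remark 1.** *Without noise, conflicts are observable. The test that rejects on seeing one, and otherwise rejects with probability $\alpha$, has power $\alpha+(1-\alpha)q_n$, which is within $\alpha q_n$ of (2.2). Also, if $Z$ has no atoms, then $q_n(P,L)\to0$ as $L\to\infty$. A test that is valid for all $L$ then has power at most $\alpha$, so a bound on $L$ cannot be avoided.*

With noise, a single conflict cannot be recognized. Whether this matters depends on the average small ball probability

$$\psi(h)=P(\|Z-Z'\|\le h).$$

We use the following notion of infinite dimension.

(B1) For every $d>0$, $\psi(h)=O(h^d)$ as $h\to0$.

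It holds whenever $Z$ has orthogonal projections of arbitrarily large dimension with bounded densities.

**Theorem 2.** *(i) Suppose that $\psi(h)\le C_0h^d$ for all $h>0$. For every $P\in\mathcal P$ with this law of $Z$ and every $0<\epsilon\le1$,*

$$N_c(P,L)\le N^*(P)\le C\epsilon^{-2}N_c(P,(1+\epsilon)L)^{1+4b/d},$$

*where $C$ depends only on $C_0,d,b,L,\sigma,\alpha,\beta$.*

*(ii) A law of $Z$ satisfies (B1) if and only if, for every $0<\epsilon\le1$, there is $C_\epsilon$ such that*

$$N_c(P,L)\le N^*(P)\le C_\epsilon N_c(P,(1+\epsilon)L)^{1+\epsilon} \tag{2.3}$$

*for all $P\in\mathcal P$ with that law of $Z$.*

In infinite dimensions, the sample complexity of each alternative is therefore the waiting time for a conflict, in the sense of (2.3). No regularity of $f$, or of the law of $X$ given $Z$, is needed.

**Remark 2.** *Theorems 1 and 2 use the inner product of $\mathcal Z$ only to extend Hölder maps. For real $Y$, the formula $m(z)=\min_i\{y_i+L\|z-z_i\|^b\}$ provides the extension. Both theorems then hold with $Z$ in any separable Banach space, a setting that [1] left open.*

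## 3. A matched-pair scan test and its asymptotic optimality

The test behind Theorem 2 depends on $P$. We now construct one that does not.

A *rule* is a list $(A,A',v,u,p)$ of the following objects:

- $A$ and $A'$ are finite unions of open balls in $\mathcal X\oplus\mathcal Z$, with rational radii and centers in a fixed countable dense set;
- $v$ lies in a fixed countable dense subset of the unit sphere of $\mathcal Y$;
- $u$ lies in a fixed countable dense subset of $\mathcal Z$ that contains $0$;
- $p$ is a positive integer.

Number the rules $k=1,2,\dots$ in any order, and put

$$G(u,D)=L\|D\|^b-\langle u,D\rangle.$$

Rule $k$ *flags* the ordered pair $(w,w')$ at scale $j\in\mathbb N$ if

$$w\in A,\qquad w'\in A',\qquad G(u,z-z')\le p/j. \tag{3.1}$$

Go through the index pairs $(i,l)$, $i\ne l$, in lexicographic order. Keep a pair if $(W_i,W_l)$ is flagged and neither index has been used. Call the resulting matching $\mathcal M_{kj}$, and define

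$$T_{kj}=\sum_{(i,l)\in\mathcal M_{kj}}\big\{\langle v,Y_i-Y_l\rangle-L\|Z_i-Z_l\|^b\big\}. \tag{3.2}$$

The scan test $\phi_n^{\rm s}$ rejects if

$$T_{kj}>kj\,\sigma\sqrt{6|\mathcal M_{kj}|/\alpha}\qquad\text{for some }k,j\le n. \tag{3.3}$$

**Proposition 3.** *The scan test is valid for every $n$. Its power tends to one against every $P\in\mathcal P\setminus\mathcal N$, and in particular against every $P\in\mathcal P$ that violates (1.1).*

For local alternatives, fix a design $\mu$. Let $P_\theta$, $\theta>0$, be any member of $\mathcal P$ with this design and with regression function

$$f_\theta(x,z)=m(z)+\theta g(x,z).$$

We use the following assumptions.

(B2) The function $m$ satisfies (2.1) with a constant $L_0<L$. Moreover, uniformly as $\|z-z'\|\to0$,

$$m(z)-m(z')=M_z(z-z')+o(\|z-z'\|^b).$$

If $b<1$, then $M_z=0$. If $b=1$, then $z\mapsto M_z$ is continuous in operator norm and takes values in a norm-compact set of compact operators.

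(B3) The function $g$ is bounded and uniformly continuous.

(B4) The design has compact support, and $\mathbb E[\|g(W)-\mathbb E\{g(W)\mid Z\}\|^2\mid Z]\ge c_0$ almost surely for some $c_0>0$.

(B5) $Z$ is centered Gaussian with an injective covariance operator whose eigenvalues satisfy $\lambda_j\sim\lambda j^{-a}$, where $\lambda>0$ and $a>1$. The variable $X$ takes values in a closed set $S$. For every $x\in S$ and $r>0$, the function $z\mapsto P(\|X-x\|<r\mid Z=z)$ is locally bounded away from zero.

Conditions (B2) and (B3) specify what we mean by a smooth local alternative. Conditions (B4) and (B5) describe two classes of designs, and each includes an overlap condition: $Z$ must not determine $X$. None of these assumptions is needed for the level.

**Theorem 4.** *Under (B1)–(B4), for every $\epsilon>0$,*

$$\lim_{\theta\downarrow0}\ \inf_{n\ge N^*(P_\theta)^{1+\epsilon}}\mathbb E_{P_{(1+\epsilon)\theta}}\phi_n^{\rm s}=1.$$

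For Gaussian $Z$, no extra observations are needed and the boundary is explicit. Define

$$h_n^2=4\lambda\Big\{\frac{\pi}{2a\sin(\pi/a)}\Big\}^a\Big(\frac{a-1}{2\log n}\Big)^{a-1},\qquad
\Gamma=\sup_{\substack{z\in\mathcal Z,\ x,x'\in S\\ \|v\|=1}}\frac{\langle v,g(x,z)-g(x',z)\rangle}{\sqrt{L^2-\|M_z^*v\|^2}}.$$

Since $\|M_z\|\le L_0$, the constant $\Gamma$ is finite.

**Theorem 5.** *Assume (B2), (B3), (B5) and $\Gamma>0$. Put $\theta_n^*=h_n^b/\Gamma$, and let $\theta_n\to0$ be positive.*

*(i) If $\limsup\theta_n/\theta_n^*<1$, then $\limsup\mathbb E_{P_{\theta_n}}\phi_n\le\alpha$ for every sequence of valid tests.*

*(ii) If $\liminf\theta_n/\theta_n^*>1$, then $\mathbb E_{P_{\theta_n}}\phi_n^{\rm s}\to1$.*

The tests in (i) may use $\mu$, $m$, $g$ and the noise law, whereas the scan test uses none of them. This differs from regular root-$n$ problems, where a test can come close to the power envelope in only finitely many orthogonal directions [21].

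Under $P_\theta$, pMDAD is proportional to $\theta^2$, so at the boundary it has order $(\log n)^{-b(a-1)}$. The constant in the boundary is not determined by pMDAD. It depends on $g$ only through the largest weighted oscillation $\Gamma$.

## 4. Implementation

**Algorithm 1** The scan test

**Require:** the sample, the constants $L,b,\sigma,\alpha$, and the first $n$ rules.

1. For each $k,j\le n$, flag pairs by (3.1) and form $\mathcal M_{kj}$.
2. Compute $T_{kj}$ from (3.2).
3. Reject if (3.3) holds.

The algorithm evaluates $O(n^4)$ pair conditions. Validity uses only that the matchings ignore the responses, so rules suggested by the application can be placed first. The ordering does not affect the theorems, but it may strongly affect power at moderate $n$.

## 5. Examples

**Example 1.** *Let $Z$ be Brownian motion in $L^2[0,1]$, let $X\in\{0,1\}$, and let $f=\theta X$ and $b=1$.*

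Here $\mathbb Ee^{-t\|Z-Z'\|^2}=\{\cosh(2\sqrt t)\}^{-1/2}\le\sqrt2e^{-\sqrt t}$. Markov's inequality with $\sqrt t=1/(2h^2)$ gives $\psi(h)\le\sqrt2e^{-1/(4h^2)}$. A conflict requires $\|z-z'\|<\theta/L$, so every valid test has power at most

$$\alpha+n^2\exp\{-L^2/(4\theta^2)\}.$$

This is below $\alpha+0.01$ for $n\le25{,}000$ when $\theta=L/10$, and for $n\le10^{20}$ when $\theta=L/20$.

**Example 2.** *In Example 1, take $f=\langle\zeta,Z\rangle+\theta X$ with $\|\zeta\|<L$. Let $P(X=1\mid Z=z)$ be continuous with values in $(0,1)$.*

Theorem 5 applies with $a=2$ and $\lambda=\pi^{-2}$, and gives

$$\theta_n^*=\sqrt{\frac{L^2-\|\zeta\|^2}{8\log n}}.$$

**Example 3.** *Let $Z,e_1,e_2$ be independent Brownian motions, $X=2Z+e_1$ and $Y(t)=\theta\cos X(t)+e_2(t)$, and take $\sigma^2\ge1/2$.*

Here $S=L^2[0,1]$ and $\Gamma=2/L$, so $\theta_n^*=(L/2)(8\log n)^{-b/2}$.

## 6. Conclusions

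Under a Hölder bound and an unrestricted design, the probability of a conflict limits the power of every test of (1.1). Under (B1), it also determines the sample complexity of every alternative in the sense of (2.3). For the alternatives in Theorems 4 and 5, one test reaches this limit without knowing the design or the direction of departure.

The lower bounds rely on validity over a rich class of designs: the densities in Theorem 1(ii) are bounded, but not by a common constant. They make no claim about tests that are valid only for a known law of $Z$, or only under a smoothness condition on $X$ given $Z$. We have not studied the finite-sample power of the scan test.

## Appendix

We use the Kirszbraun–Minty theorem [22]: a map from a subset of a Hilbert space into a Hilbert space that satisfies (2.1), with $0<b\le1$, extends to the whole space with the same $L$ and $b$. Below, "conflict" means $L$-conflict, and $D=z-z'$.

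**Lemma A.1.** *Let $\nu_0$ be a probability vector on the vertices of a finite simple graph. There is a random probability vector $\nu$, taking finitely many values, whose support never contains an edge and which satisfies*

$$\mathbb E\prod_{r=1}^n\nu(i_r)\ge\prod_{r=1}^n\nu_0(i_r)$$

*for every tuple $(i_1,\dots,i_n)$ with no two adjacent entries. Repetitions are allowed.*

**Proof.** Start from $\nu_0$. If the current support contains an edge, take the first such edge in a fixed order, and let $s,t>0$ be the weights of its endpoints. Replace them by $(s+t,0)$ with probability $s/(s+t)$, and by $(0,s+t)$ otherwise. The support shrinks at each step, so the process stops. Let $\nu$ be its final state.

Each step preserves the conditional mean of every coordinate. A tuple with no adjacent entries uses at most one endpoint of the chosen edge. Its product is therefore a nonnegative constant times a nonnegative integer power of one changing coordinate. By Jensen's inequality, the expected product does not decrease. ∎

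**Proof of Theorem 1.**

*Step 1: The class (i).* Fix a version $\Pi(w,\cdot)$ of the conditional law of $Y$ that has mean $f(w)$ and variance at most $\sigma^2$ for every $w$. Put

$$\Phi(w_1,\dots,w_n)=\int\phi\,\prod_{r=1}^n\Pi(w_r,dy_r).$$

Take $N\ge n$ points $w_1,\dots,w_N$, and join two indices when the points conflict. Apply Lemma A.1 with $\nu_0$ uniform.

For each value of $\nu$, let $Q_\nu$ have design $\sum_i\nu(i)\delta_{w_i}$ and conditional law $\Pi$. On the support of $\nu$, the map $z_i\mapsto f(w_i)$ is well defined and satisfies (2.1). By the extension theorem, $Q_\nu\in\mathcal N$. Averaging $\mathbb E_{Q_\nu}\phi\le\alpha$ over $\nu$ gives

$$\alpha\ge N^{-n}\sum\Phi(w_{i_1},\dots,w_{i_n}),$$

where the sum is over conflict-free tuples of distinct indices. Integrate with respect to $\mu^{\otimes N}$:

$$\alpha\ge\frac{N(N-1)\cdots(N-n+1)}{N^n}\,\mathbb E_P[\phi\,I(\text{no conflict})].$$

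Letting $N\to\infty$ proves (2.2).

*Step 2: The class (ii).* Take $0<\eta<1$ with $\sigma_0^2+4\eta\le\sigma^2$. By separability, there are disjoint Borel sets $C_1,\dots,C_N$ of positive measure, with total mass at least $1-\eta$, such that

$$L\|z-z'\|^b\le\eta,\qquad\|f(w)-f(w')\|\le\eta$$

whenever $w,w'$ lie in the same set. Choose $w_i\in C_i$. Apply Lemma A.1 to their conflict graph, with $\nu_0(i)$ proportional to $\mu(C_i)$, so that $\nu_0(i)\ge\mu(C_i)$.

For each value of $\nu$, extend $z_i\mapsto f(w_i)$ from its support to a function $m$ satisfying (2.1). Then $\|m(z)-f(w)\|\le2\eta$ on every $C_i$ with $\nu(i)>0$. Let $Q_\nu$ have design $\sum_i\nu(i)\mu(\cdot\mid C_i)$ and response

$$Y^0+\eta^{-1}B\{m(Z)-f(W)\},$$

where $Y^0\sim\Pi(W,\cdot)$ and $B$ is an independent Bernoulli$(\eta)$ variable. The conditional mean is $m(Z)$ and the conditional variance is at most $\sigma_0^2+4\eta$. Thus $Q_\nu$ belongs to the class (ii).

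All $n$ Bernoulli variables vanish with probability $(1-\eta)^n$. Restricting to this event and averaging over $\nu$ as before, we obtain

$$\mathbb E_P\phi\le\frac{\alpha}{(1-\eta)^n}+n\eta+\sum_{i_1,\dots,i_n}\prod_r\mu(C_{i_r})\,I(w_{i_1},\dots,w_{i_n}\text{ contain a conflict}).$$

Now draw the $w_i$ independently from $\mu(\cdot\mid C_i)$. Given the cell labels of a sample from $\mu$, its first points in the visited cells have the same joint law as the corresponding $w_i$. The last sum therefore has expectation at most $q_n(P,L)$. Let $\eta\to0$. ∎

For the upper bounds, let $E$ be a Borel set of ordered covariate pairs and let $v(w,w')$ be a Borel unit vector field on $E$. Form a matching $\mathcal M$ from $E$ as in Section 3. Define $T$ as in (3.2), with $v(W_i,W_l)$ in place of $v$.

**Lemma A.2.** *Let $\kappa>0$, and consider the test that rejects when $T>\kappa\sigma|\mathcal M|^{1/2}$.*

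*(a) Under any law in $\mathcal N$, it rejects with probability at most $2/\kappa^2$.*

*(b) Let $P\in\mathcal P$ satisfy $\langle v(w,w'),f(w)-f(w')\rangle-L\|D\|^b\ge\eta>0$ on $E$. Suppose that $n_0$ observations contain a pair in $E$ with probability at least $q>0$, and that $R=\lfloor n/n_0\rfloor\ge1$. Then the test fails to reject with probability at most*

$$\frac{4+(32+16\kappa^2)\sigma^2/\eta^2}{Rq}. \tag{A.1}$$

**Proof.** Given the covariates, $\mathcal M$ is fixed and $T$ has variance at most $2\sigma^2|\mathcal M|$. Under $\mathcal N$ its conditional mean is nonpositive, so Chebyshev's inequality gives (a). An empty matching never leads to rejection.

For (b), we may assume $Rq\ge16\kappa^2\sigma^2/\eta^2$, since otherwise (A.1) exceeds one. Take $R$ disjoint blocks of $n_0$ observations. Outside an event of probability at most $4/(Rq)$, at least $Rq/2$ blocks contain a pair in $E$. Select one pair from each of these blocks.

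By maximality, each selected pair meets a pair of $\mathcal M$, and each pair of $\mathcal M$ meets at most two selected pairs. Hence $|\mathcal M|\ge Rq/4$. The conditional mean of $T$ is at least $\eta|\mathcal M|$, and the critical value is at most half of this. The conditional failure probability is thus at most $8\sigma^2/(\eta^2|\mathcal M|)\le32\sigma^2/(\eta^2Rq)$. ∎

**Proof of Theorem 2.**

*Step 1: Part (i).* The left inequality follows from Theorem 1. Suppose that $n_0=N_c(P,(1+\epsilon)L)$ is finite, and put

$$r=\{(\beta-\alpha)/(C_0n_0^2)\}^{1/d}.$$

Among $n_0$ observations, some two values of $Z$ are within distance $r$ with probability at most $(\beta-\alpha)/2$.

Let $E$ be the set of $(1+\epsilon)L$-conflicts with $\|D\|>r$, and let $v$ be the direction of $f(w)-f(w')$. Lemma A.2 applies with

$$\kappa^2=2/\alpha,\qquad q=(\beta-\alpha)/2,\qquad\eta=\epsilon Lr^b.$$

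The test is valid, and (A.1) is at most $1-\beta$ once $R\ge C\epsilon^{-2}n_0^{4b/d}$.

*Step 2: Part (ii).* If (B1) holds, apply (i) with $d=4b/\epsilon$.

If (B1) fails, there are $d>0$ and a sequence $h\to0$ with $\psi(h)\ge h^d$. For each such $h$, some closed ball $B_h$ of radius $h$ has probability $s\ge h^d$. Take unit vectors $x_0,y_0$, a fair sign $\xi$ and a standard normal variable $e$, with $\xi,e,Z$ independent. Define $P$ by

$$X=\xi x_0,\qquad Y=\{\theta\xi I(Z\in B_h)+\sigma e\}y_0,\qquad\theta=2L(2h)^b.$$

Two observations in $B_h$ with opposite signs form a $2L$-conflict. Hence $q_n(P,2L)\ge1-2(1-s/2)^n$, and $N_c(P,(1+\epsilon)L)\le C/s$.

The Kullback–Leibler divergence from the null law with $\theta=0$ is $s\theta^2/(2\sigma^2)$ per observation. Pinsker's inequality gives $N^*(P)\ge c/(s\theta^2)$. Therefore

$$N^*(P)\big/N_c(P,(1+\epsilon)L)^{1+\epsilon}\ge c'h^{d\epsilon-2b},$$

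which is unbounded when $\epsilon<2b/d$. ∎

**Proof of Proposition 3.** By Lemma A.2(a), the size is at most $\sum_{k,j}\alpha/(3k^2j^2)=\alpha\pi^4/108<\alpha$.

Let $P\in\mathcal P\setminus\mathcal N$. By the extension theorem, the support of the law of $(Z,f(W))$ contains points $(z_0,y_0)$ and $(z_0',y_0')$ that violate (2.1). Choose an admissible $v$, a number $\eta>0$ and open balls $O\ni z_0$, $O'\ni z_0'$ such that

$$\langle v,y_0-y_0'\rangle\ge L\|z-z'\|^b+3\eta\qquad\text{on }O\times O'.$$

The sets $\{w:z\in O,\ \|f(w)-y_0\|<\eta\}$ and $\{w:z\in O',\ \|f(w)-y_0'\|<\eta\}$ are disjoint, and each contains a compact set of positive measure.

Cover these compact sets by admissible unions $A,A'$ lying in small neighborhoods of them. Since $f$ is integrable, sufficiently small neighborhoods ensure three things: $A$ and $A'$ are disjoint; their $z$-components lie in $O$ and $O'$; and the means of $f$ over them are within $\eta$ of $y_0$ and $y_0'$.

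With $u=0$, $j=1$ and $p$ large, the corresponding rule $k$ flags all of $A\times A'$. It matches the $r$th observation in $A$ with the $r$th observation in $A'$. The strong law gives $|\mathcal M_{k1}|\to\infty$ and $\liminf T_{k1}/|\mathcal M_{k1}|\ge\eta$ almost surely. Thus (3.3) eventually holds. ∎

We next record a consequence of (B2) and (B3). Every conflict under $P_\theta$ satisfies

$$\|D\|^b\le2\theta\|g\|_\infty/(L-L_0). \tag{A.2}$$

Put $y=\theta^{-1}M_zD+g(w)-g(w')$. Then $L\|D\|^b\le\theta\|y\|+o(\theta)$, uniformly over conflicts. For a unit vector $v$ with $\langle v,y\rangle=\|y\|$, this reads

$$G(M_z^*v,D)\le\theta\langle v,g(w)-g(w')\rangle+o(\theta). \tag{A.3}$$

**Lemma A.3.** *Assume (B2) and (B3). Let $w_0=(x_0,z_0)$, $w_0'=(x_0',z_0)$ and a unit vector $v_0$ satisfy $\gamma_0:=\langle v_0,g(w_0)-g(w_0')\rangle>0$. Put $u_0=M_{z_0}^*v_0$ and fix $0<\tau<1$. There are a rule with $w_0\in A$ and $w_0'\in A'$, a constant $c>0$, and scales $j=O(1/\theta)$ such that, for all small $\theta$:*

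*(a) every pair in $A\times A'$ with $G(u_0,D)\le\tau\gamma_0\theta$ is flagged;*

*(b) every flagged pair satisfies $\langle v,f_\theta(w)-f_\theta(w')\rangle-L\|D\|^b\ge c\theta$.*

**Proof.** Put $\tau'=(1+\tau)/2$, $p=1$ and $j=\lceil1/(\tau'\gamma_0\theta)\rceil$. Let $0<\delta\le(L-L_0)/2$. Choose $v,u$ within $\delta$ of $v_0,u_0$, with $u=0$ if $b<1$. Choose $A,A'$ so small that $g$ and $M_z$ vary by at most $\delta$ on each.

Both the pairs in (a) and the flagged pairs satisfy $\|D\|^b\le2\gamma_0\theta/(L-L_0)$. For these pairs,

$$G(u,D)=G(u_0,D)+O(\delta\theta),$$

$$\langle v,f_\theta(w)-f_\theta(w')\rangle-L\|D\|^b=\gamma_0\theta-G(u,D)+O(\delta\theta)+o(\theta).$$

The implied constants do not depend on $\delta$. Since $1/j\sim\tau'\gamma_0\theta$ and $\tau<\tau'<1$, both claims hold for a sufficiently small fixed $\delta$. ∎

**Proof of Theorem 4.** By (B4), $P_\theta$ violates (1.1), so $n_0=N^*(P_\theta)$ is finite by Proposition 3. Theorem 1 and (A.2) give

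$$\beta-\alpha\le q_{n_0}(P_\theta,L)\le n_0^2\,\psi\{(C\theta)^{1/b}\}.$$

By (B1), $n_0$ grows faster than every power of $1/\theta$.

*Step 1: Useful pairs occur.* By (B4), $\mathbb E\{\|g(W)-g(W')\|^2\mid Z,Z'\}\ge2c_0$. Since $g$ is bounded, there is $c_1\in(0,1)$ with

$$P\{\|g(W)-g(W')\|\ge c_1\mid Z,Z'\}\ge c_1.$$

Put $\delta_0=c_1/(2L)$. Call a pair of points in the support of $\mu$ *useful* if one of the following holds:

- (I) it is a conflict under $P_\theta$ and $\|D\|^b\ge\delta_0\theta$;
- (II) $\|D\|^b<\delta_0\theta$ and $\|g(w)-g(w')\|\ge c_1$.

Let $F$ be the event that some pair among $n_0$ observations has $\|D\|^b<\delta_0\theta$. Given all the $Z_i$, the first such pair is useful with probability at least $c_1$. Outside $F$, every conflict is useful. Hence a useful pair occurs with probability at least $c_1(\beta-\alpha)$.

*Step 2: Their directions lie in a compact set.* For a pair of type (I), take $v=y/\|y\|$ as in (A.3). By (A.2), (B2) and compactness of the support, $y$ lies in a compact set that does not depend on $\theta$. Also $\|y\|\ge L\delta_0-o(1)$, and (A.3) gives

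$$\langle v,g(w)-g(w')\rangle\ge(L-L_0)\delta_0-o(1).$$

For a pair of type (II), let $v$ be the direction of $g(w)-g(w')$. Then $G(M_z^*v,D)\le2L\delta_0\theta=c_1\theta$, so (A.3) holds again.

Consequently there are a compact set $V$ of unit vectors and constants $c_2,C_2>0$ with the following property. For small $\theta$, every useful pair has $\|D\|^b\le C_2\theta$, and its vector $v$ lies in $V$ and satisfies both (A.3) and $\langle v,g(w)-g(w')\rangle\ge c_2$.

*Step 3: Finitely many rules suffice.* Let $\mathcal K$ be the compact set of triples $(w,w',v)\in(\operatorname{supp}\mu)^2\times V$ with $\langle v,g(w)-g(w')\rangle\ge c_2$. Let $\mathcal K_0$ be its closed subset on which $z=z'$.

At each $(w_0,w_0',v_0)\in\mathcal K_0$, apply Lemma A.3 with $(1+\epsilon)\theta$ in place of $\theta$ and with $\tau=(1+\epsilon/2)/(1+\epsilon)$. This triple has an open neighborhood on which $(w,w')\in A\times A'$ and

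$$\langle v,g(w)-g(w')\rangle+C_2\|M_z^*v-u_0\|<(1+\epsilon/4)\gamma_0.$$

By (A.3), a useful pair whose triple lies in this neighborhood has $G(u_0,D)\le(1+\epsilon/4)\gamma_0\theta+o(\theta)$. It is therefore flagged when $\theta$ is small.

Finitely many of these neighborhoods, say $N$, cover $\mathcal K_0$. On the compact remainder of $\mathcal K$, $\|D\|$ is bounded away from zero. For small $\theta$, every useful pair is thus flagged by one of the $N$ rules, at its chosen scale. One of them flags a pair among $n_0$ observations with probability at least $c_1(\beta-\alpha)/N$.

For $n\ge n_0^{1+\epsilon}$ and small $\theta$, this rule and its scale are included in (3.3). Apply Lemma A.2(b) with $\eta=c\theta$ and $\kappa=kj\sqrt{6/\alpha}=O(1/\theta)$. The failure probability is $O(\theta^{-4}n_0^{-\epsilon})$, uniformly in such $n$, and this tends to zero. ∎

Under (B5), fix $J\ge0$ and write $z=\dot z+\bar z$, where $\dot z$ is the projection on the first $J$ eigenvectors. Then $\dot Z$ and $\bar Z$ are independent.

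**Lemma A.4.** *(a) If $0<s<1$, then $n^2P(\|\bar Z-\bar Z'\|\le sh_n)\to0$.*

*(b) If $s>1$ and $r>0$, then*

$$\liminf_{n\to\infty}P\big(\exists\, i<l\le n:\ \|\bar Z_i-\bar Z_l\|\le sh_n,\ \|\bar Z_i+\bar Z_l\|\le r\big)>0.$$

**Proof.** Put $\Delta=\bar Z-\bar Z'$. Comparison with integrals gives, as $t\to\infty$,

$$\Lambda(t):=-\log\mathbb Ee^{-t\|\Delta\|^2}=\frac12\sum_{j>J}\log(1+4t\lambda_j)\sim\frac{\pi(4\lambda t)^{1/a}}{2\sin(\pi/a)},$$

$$\Lambda_1(t):=\sum_{j>J}\frac{2t\lambda_j}{1+4t\lambda_j}\sim\frac{\Lambda(t)}a.$$

Define $t_n$ by $t_nh_n^2=2\log n/(a-1)$. The definition of $h_n$ yields $\Lambda(t_n)\sim2a\log n/(a-1)$. Hence

$$P(\|\Delta\|\le sh_n)\le e^{s^2t_nh_n^2-\Lambda(t_n)}=n^{-2(a-s^2)/(a-1)+o(1)},$$

which proves (a).

*Step 1: A change of measure.* For (b), choose $0<\rho<1$ with $\rho^{1-a}<s^2$, and put $t=\rho^at_n$. Let $\bar\mu$ be the law of $\bar Z$. Let $\tilde P$ have density

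$$\ell(z,z')=\exp\{\Lambda(t)-t\|z-z'\|^2\}$$

with respect to $\bar\mu\otimes\bar\mu$.

Under $\tilde P$, the sum $\bar Z+\bar Z'$ keeps its original law, because it is independent of $\Delta$. The coordinates of $\Delta$ are independent centered normals with variances $2\lambda_j/(1+4t\lambda_j)$. Thus $t\|\Delta\|^2$ has mean $\Lambda_1(t)$ and variance at most $\Lambda_1(t)$. In $\tilde P$-probability,

$$\|\Delta\|^2/h_n^2\to\rho^{1-a},\qquad\log\ell/\log n\to2\rho. \tag{A.4}$$

*Step 2: Removing points with large marginal density.* Put $\ell_1(z)=\int\ell(z,z')\,d\bar\mu(z')$ and $H=\{\ell_1>n\}$. Then $\bar\mu(H)\le1/n$, so (A.4) gives

$$\tilde P(H\times H)\le\tilde P(\ell>n^{1+\rho})+n^{1+\rho}n^{-2}\to0.$$

The Gaussian kernel $\ell$ is positive semidefinite. The Cauchy–Schwarz inequality for its bilinear form, applied to $I_H$ and the constant $1$, gives $\tilde P(H\times\mathcal Z)^2\le\tilde P(H\times H)\to0$.

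*Step 3: The second moment.* Let $E$ be the symmetric set of pairs with

$$z,z'\notin H,\qquad\ell\le n^{1+\rho},\qquad\|z-z'\|\le sh_n,\qquad\|z+z'\|\le r.$$

By Steps 1 and 2, $\tilde P(E)\to p_0:=P(\|\bar Z+\bar Z'\|\le r)$. This limit is positive because a centered Gaussian law charges every ball about zero.

For an i.i.d. sample from $\bar\mu$, put $U=\sum_{i<l}(\ell I_E)(\bar Z_i,\bar Z_l)$. Then $\mathbb EU\sim p_0n^2/2$. Separating disjoint, identical and overlapping index pairs,

$$\mathbb EU^2\le(\mathbb EU)^2+n^2n^{1+\rho}+n^3\int_{H^c}\ell_1^2\,d\bar\mu\le(\mathbb EU)^2+2n^4.$$

Therefore $P(U>0)\ge(\mathbb EU)^2/\mathbb EU^2$ is bounded away from zero. ∎

**Proof of Theorem 5.**

*Step 1: Part (i).* Consider a conflict with $x,x'\in S$, take $v$ as in (A.3), and put $u=M_z^*v$. By (A.2) and (B3), $g(x',z')=g(x',z)+o(1)$ uniformly. Hence

$$G(u,D)\le\theta_n\Gamma\sqrt{L^2-\|u\|^2}+o(\theta_n). \tag{A.5}$$

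If $b<1$, then $u=0$, and (A.5) gives $\|D\|\le sh_n$ for some fixed $s<1$ and all large $n$.

If $b=1$, the vectors $M_z^*v$ form a relatively compact set. Their tails therefore satisfy $\|\bar u\|\le\delta_J$, where $\delta_J\to0$ as $J\to\infty$. The Cauchy–Schwarz inequality in $\mathbb R^2$ gives

$$\|u\|\|\dot D\|+\sqrt{L^2-\|u\|^2}\,\|\bar D\|\le L\|D\|,$$

and so

$$G(u,D)\ge\big(\sqrt{L^2-\|u\|^2}-\delta_J\big)\|\bar D\|.$$

The square root is at least $\sqrt{L^2-L_0^2}$. For a large fixed $J$, (A.5) thus gives $\|\bar D\|\le sh_n$ for some $s<1$ and all large $n$.

In both cases Lemma A.4(a) yields $q_n(P_{\theta_n},L)\to0$, and Theorem 1 applies.

*Step 2: Choice of a rule for part (ii).* By the definition of $\Gamma$, we can choose $w_0,w_0',v_0$ as in Lemma A.3, with $x_0,x_0'\in S$, and numbers $\tau<1<s$ such that

$$\tau\gamma_0\theta_n\ge s^2L_*h_n^b\quad\text{for large }n,\qquad L_*=\sqrt{L^2-\|u_0\|^2}. \tag{A.6}$$

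Take the rule and scales from that lemma. By (B5), there are $r,c_3>0$ such that $P(W\in A\mid Z=z)$ and $P(W\in A'\mid Z=z)$ are both at least $c_3$ when $\|z-z_0\|<r$.

Put $h=sh_n$, and consider differences with

$$\|\bar D\|\le h,\qquad\|\dot D-h\dot u_0/L_*\|\le\delta h. \tag{A.7}$$

If $b<1$, then $u_0=0$, $L_*=L$ and $G(u_0,D)\le L(1+\delta)h^b$. If $b=1$, then $\|D\|\le h(L/L_*+\delta)$ and

$$\langle u_0,D\rangle\ge h\big(\|\dot u_0\|^2/L_*-L\delta-\|\bar u_0\|\big),$$

so that

$$G(u_0,D)\le h\big(L_*+2L\delta+\|\bar u_0\|+\|\bar u_0\|^2/L_*\big).$$

Fix $\delta$ so small and $J$ so large that (A.7) implies $G(u_0,D)\le sL_*h^b$, and that $\|\bar z_0\|\le r/4$. By (A.6) and Lemma A.3(a), every pair in $A\times A'$ that satisfies (A.7) is flagged for large $n$.

*Step 3: Flagged pairs are frequent enough.* Choose $\epsilon>0$ so small that $n_0=\lfloor n^{1-\epsilon}\rfloor$ satisfies $h_{n_0}\le\sqrt s\,h_n$ for large $n$. Apply Lemma A.4(b) with $\sqrt s$ and $r/4$. With probability bounded away from zero, $n_0$ observations contain a pair with

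$$\|\bar Z_i-\bar Z_l\|\le h,\qquad\|\bar Z_i\|\le r/4.$$

Select the first such pair, using only the tails.

Given the tails, $\dot Z_i$ and $\dot Z_l$ are independent nondegenerate Gaussian vectors in dimension $J$. With conditional probability at least $ch^J$, they satisfy $\|\dot Z_i-\dot z_0\|\le r/4$ and the second condition in (A.7). Then $\|Z_i-z_0\|\le3r/4$ and $\|Z_i-Z_l\|=O(h)$, so both points lie within distance less than $r$ of $z_0$ for large $n$. Given all the values of $Z$, the pair belongs to $A\times A'$ with probability at least $c_3^2$.

A block of $n_0$ observations therefore contains a flagged pair with probability at least $c'h_n^J$. By (A.6), $1/\theta_n$ is at most a power of $\log n$, so the rule and its scale are included in (3.3) for large $n$. Lemmas A.2(b) and A.3(b) bound the failure probability by

$$O(\theta_n^{-4}h_n^{-J}n^{-\epsilon}),$$

which tends to zero. ∎
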